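\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Convergence and asymptotic global optimality of frequency-weighted $\Ht$ oblique projection for relaxation systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection algorithms for frequency-weighted $\Ht$ model order reduction do not satisfy the optimality conditions exactly. They are justified by the expectation that they become optimal as the reduced order $r$ grows. In this paper, that expectation is proved for the unmodified double-sided algorithm on single-input single-output relaxation systems with poles in a fixed compact interval. The stable rational weights are arbitrary and may be strictly proper or band-pass. For $r$ above a threshold that depends only on the interval and the weights, there is an invariant set of shifts, reached by $O(\log r)$ unweighted steps, on which the algorithm preserves stability and converges from almost every start. Every fixed point in this set satisfies the optimality conditions up to a relative deviation $O(\delta)$. One of them has a weighted error within a factor $1+O(\delta)$ of the global optimum over all stable models of order $r$. Here $\delta=r^{-1/2}$, and $\delta$ is exponentially small if the weights have no zeros on the extended imaginary axis. The constants do not depend on the order of the original system. If the spectral density is positive almost everywhere on the interval and $r$ is large, this fixed point attracts the whole set. An example shows that the bound on the deviation fails for general systems.
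\end{abstract}

\section{Introduction}
Model order reduction (MOR) replaces a large dynamical system by a reduced-order model (ROM) that is cheaper to simulate. In controller reduction and many other tasks, accuracy matters more at some frequencies than at others. The error is then measured through input and output weights \citep{enns}.

Without weights, the $\Ht$-optimality conditions are Hermite interpolation conditions \citep{meier}, and the iterative rational Krylov algorithm (IRKA) enforces them by oblique projection \citep{gab}. \citet{flagg} proved local convergence of IRKA for state-space symmetric systems, and \citet{mlinaric} identified IRKA as a Riemannian gradient descent method. For Markov functions, the best unweighted approximant is asymptotically unique under a Szeg\H{o}-type condition \citep{bsw}; see also \citep{by}.

The weighted optimality conditions are given in \citep{halevi,petersson}. The weighted criterion can have spurious critical points even when the original system has the order of the ROM \citep{lsw}. A heuristic weighted version of IRKA appears in \citep{anic}. \citet{bbg} introduced nearly optimal weighted interpolation (NOWI) for a single weight. \citet{source} treated two weights with an algorithm called FWHMOR, and showed that it uses the same subspaces as the interpolation algorithm FWITIA of \citep{fwitia}.

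Both \citep{bbg} and \citep{source} relate the deviation from optimality to the errors of certain Petrov--Galerkin approximations, and argue that it decays as the order grows. Neither compares the resulting error with the optimal one, and neither proves convergence. Moreover, a small absolute deviation says little, because an accurate model has a small error gradient whether or not it is close to optimal. The real question is whether the algorithm converges to a model whose error, \emph{divided by the optimal error}, is close to one.

In this paper, this question is answered for single-input single-output (SISO) relaxation systems with poles in $[-b,-a]$, a class that includes RC networks and diffusion models with collocated input and output. The weights are arbitrary stable rational functions. Let $\delta=r^{-1/2}$, or $\delta=e^{-c_0r}$ if the weights have no zeros on $i\mathbb{R}\cup\{\infty\}$. The following hold for $r\ge r_0$, where $r_0$ and all constants depend only on $a$, $b$ and the weights.
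\begin{enumerate}
\item FWHMOR has an invariant set $\Omega$ of shifts on which all iterates are stable and minimal. The set is reached by $O(\log r)$ steps of IRKA on a transformed system. From every start in $\Omega$, the root mean square of the relative deviation over $T$ steps is $O(T^{-1/2}+\delta)$ (Theorem \ref{t:dev}).
\item FWHMOR has a fixed point whose weighted error is at most $1+O(\delta)$ times the global optimum (Theorem \ref{t:opt}).
\item FWHMOR converges from almost every start in $\Omega$ (Theorem \ref{t:ae}).
\end{enumerate}
If the spectral density is positive almost everywhere on $[a,b]$ and $r$ is large enough, then every start in $\Omega$ leads to the nearly optimal fixed point. The same is true for fine discretizations of such systems, and for every stable start if the two weights have equal modulus (Theorem \ref{t:unique}).

The key result is a backward error statement. One step of FWHMOR produces \emph{exactly} the poles that one step of IRKA produces for the transformed system, after its modal residues are multiplied by a smooth factor $1+O(\delta)$. The transformation goes back to weighted Hankel-norm approximation \citep{latham}. The weighted algorithm itself is not changed.

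Section \ref{s2} states the problem, and Section \ref{s3} proves the backward error result. The main theorems are proved in Section \ref{s4}. Section \ref{s5} shows that the relaxation hypothesis cannot simply be dropped, and Section \ref{s6} concludes the paper.

\section{Preliminaries}\label{s2}
We write $\PP_j$ for the polynomials of degree at most $j$, and put $f^\sim(s)=f(-s)$ and $k_x(s)=1/(s+x)$. The $L^2$-norm on the imaginary axis is $\|\cdot\|$. The bilinear form
\[
\langle f,g\rangle=\frac1{2\pi}\int_{-\infty}^\infty f(i\omega)g(-i\omega)\,d\omega
\]
is the corresponding inner product on real transfer functions. For vectors, $|\cdot|$ is the $\ell^1$-norm and inequalities are componentwise. The notation $f\asymp g$ means $f=O(g)$ and $g=O(f)$.

\subsection{Problem Setting}
Fix $0<a<b$. Let $H(s)=C(sI-A)^{-1}B$, where $A=A^T$ has its eigenvalues in $[-b,-a]$ and $C=B^T$ is a row vector. A feedthrough term is copied to the ROM and plays no role. Then
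\begin{equation}\label{e:H}
H=\int_{[a,b]}k_x\,d\mu(x)
\end{equation}
for a finite positive measure $\mu$. We call any function \eqref{e:H} a \emph{relaxation system}. Its order $n\le\infty$ is the number of points in the support of $\mu$, and we always assume $n>r$. The state space is identified with $L^2(\mu)$, where $A$ is multiplication by $-x$ and $B=1$.

The weights $W_i,W_o$ are nonzero, real, stable and proper rational functions of order at most $n_w$. The error and the algorithm depend only on their moduli on the axis. We may therefore assume that they have no zeros in the open right half-plane and are positive on $(0,\infty)$. Put $W=W_iW_o$ and
\[
J_r=\inf\{\|W(H-\tilde H)\|:\ \tilde H\text{ real, stable, strictly proper, of order}\le r\}.
\]
The number $\delta$ is as in the introduction, with $c_0>0$ supplied by Lemma \ref{l:ker}. Unless stated otherwise, all constants depend only on $a,b,W_i,W_o$.

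For a vector $\lambda$ of $r$ shifts, define
\[
q_\lambda(s)=\prod_j(s-\lambda_j),\qquad Q_\lambda(s)=\prod_j(s+\lambda_j),\qquad
\beta_\lambda=\frac{q_\lambda}{Q_\lambda},\qquad \cK_\lambda=\frac{\PP_{r-1}}{Q_\lambda}.
\]
At a minimal ROM $\tilde H$ with poles $-\theta_j$, the tangent space of the models of order $r$ is $\cT_\theta=\PP_{2r-1}/Q_\theta^2=\Ht\ominus\beta_\theta^2\Ht$. The \emph{relative deviation} of $\tilde H$ is
\[
\dev(\tilde H)=\max_{0\ne Y\in\cT_\theta}\frac{|\langle W(H-\tilde H),WY\rangle|}{\|W(H-\tilde H)\|\,\|WY\|}\in[0,1].
\]
It vanishes exactly when the first-order optimality conditions hold. It does not become small merely because the error is small.

\subsection{The Fixed-point Iteration}
FWHMOR projects onto the range of $P_{12}$, using the range of $Q_{12}$ as test space. These matrices are the blocks of the weighted error gramians that couple $H$ with the current ROM $(\tilde A,\tilde B,\tilde C)$ \citep{source}. In the frequency domain,
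\[
P_{12}=\frac1{2\pi}\int|W_i(i\omega)|^2(i\omega I-A)^{-1}B\,\big((i\omega I-\tilde A)^{-1}\tilde B\big)^*d\omega,
\]
and $-Q_{12}$ is given by the dual formula. If the current ROM is minimal with poles $-\lambda_j$, the two ranges are therefore
\begin{equation}\label{e:V}
\cV_\bullet(\lambda)=\{x\mapsto\langle W_\bullet k_x,W_\bullet f\rangle:\ f\in\cK_\lambda\},\qquad\bullet\in\{i,o\}.
\end{equation}
Let $H_\lambda$ be the Petrov--Galerkin model with trial space $\cV_i(\lambda)$ and test space $\cV_o(\lambda)$, and let $\Phi(\lambda)$ list the negatives of its poles. We study the shift iteration $\lambda^{j+1}=\Phi(\lambda^j)$. It coincides with the Sylvester-equation form of FWHMOR as long as the iterates are minimal. For $W_o=1$, it is NOWI without the feedthrough update. Real shifts are sorted, and we put $\Lambda=\{a\le\lambda_1\le\dots\le\lambda_r\le b\}$.

\subsection{The Unweighted Iteration}
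Define $d\nu=W\,d\mu$ and $G=\int k_x\,d\nu$, and let $\varepsilon_r$ be the optimal unweighted error of order $r$ for $G$. The stable part of $W^\sim H$ is $G$, and the stable part of $W^\sim\tilde H$ has order at most $r$. Since $|W^\sim|=|W|$ on the axis,
\begin{equation}\label{e:lower}
J_r\ge\varepsilon_r.
\end{equation}

For real $\psi\in C^1[a,b]$, let $p$ be the monic orthogonal polynomial of degree $r$ for $e^\psi\nu$. Its zeros are simple and form a vector $\theta=Z(\psi)\in\Lambda$. Put
\[
N=\int p^2e^\psi d\nu,\qquad d\pi=\frac{p^2e^\psi}{N}d\nu,\qquad
(f,f')=\frac1N\int(pf)(pf')e^\psi d\nu .
\]
The last form is used for functions with at most simple poles at the $\theta_j$. Its norm is $\|\cdot\|_p$.

Let $\cP=\PP_{r-1}/p$ and $\kappa_t(x)=1/(x-t)$. By Gauss quadrature, the $\kappa_{\theta_j}$ form an orthogonal basis of $\cP$. They diagonalize the compression of multiplication by $x$, with eigenvalues $\theta_j$. Let $m$ be the measure with mass $m_j=\|\kappa_{\theta_j}\|_p^{-2}$ at $\theta_j$, and let $|m|$ be its total mass. For $\varsigma\in\{\pi,m\}$, put
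\[
\check\varsigma(z)=\int\frac{d\varsigma(x)}{z-x},\qquad
\Delta_\varsigma u(t)=\int\frac{u(x)-u(t)}{x-t}\,d\varsigma(x).
\]
For $f\in\cP$ and smooth $u$, orthogonality gives
\begin{equation}\label{e:orth}
(1,f)=0,\qquad(\kappa_{\theta_j},u)=\Delta_\pi u(\theta_j).
\end{equation}
Thus $\check m$ is the orthogonal projection of $x$ onto $\cP$. It follows that $|m|\le b^2$, $|m|=N/N_{r-1}$ and $\check m=|m|\,p_{r-1}/p$, where the index $r-1$ refers to degree $r-1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:coef}
f=\sum_jc_j\kappa_{\theta_j}\quad\Longrightarrow\quad\sum_j|c_j|\le b\,\|f\|_p .
\end{equation}

For $\lambda,\lambda'\in\Lambda$, let $d(\lambda,\lambda')$ be the supremum distance between their counting functions. Then $|\lambda-\lambda'|\le(b-a)\,d(\lambda,\lambda')$.

\begin{lemma}\label{l:op}
\textup{(i)} If $\psi$ varies with velocity $\dot\psi$, then
\begin{equation}\label{e:var}
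\dot\theta_j=m_j\,\Delta_\pi\dot\psi(\theta_j).
\end{equation}
In particular, $Z(\psi_1)\le Z(\psi_2)$ if $\psi_2-\psi_1$ is nondecreasing.

\textup{(ii)} The quantities $Z$, $\log N$, $\log|m|$ and $\pi$ (in total variation) are $O(1)$-Lipschitz in $\psi$ for the supremum norm. So are $\log p(z)$ and $\log\check m(z)$, for $z$ at a fixed positive distance from $[a,b]$.

\textup{(iii)} If $|x(\psi_1-\psi_2)'|\le2j$ for an integer $j$, then $d(Z(\psi_1),Z(\psi_2))\le j$.
\end{lemma}
\begin{proof}
Differentiating the orthogonality relations shows that $-\dot p/p=\sum_j\dot\theta_j\kappa_{\theta_j}$ is the projection of $\dot\psi$ onto $\cP$, and that $\dot N/N=\int\dot\psi\,d\pi$. Now (i) follows from \eqref{e:orth}; it is Markov's monotonicity theorem \citep[Section 6.12]{szego}. Part (ii) follows from $\|\dot p/p\|_p\le\sup|\dot\psi|$ and \eqref{e:coef}, applied in degrees $r$ and $r-1$.

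For (iii), part (i) gives $Z(\psi_1)\le Z(\psi_2+2j\log x)$. The right side consists of the Ritz values of $x$ on $x^j\PP_{r-1}$ in $L^2(e^{\psi_2}\nu)$. This space and $\PP_{r-1}$ both have codimension at most $j$ in $\PP_{r+j-1}$. Cauchy interlacing gives $Z(\psi_1)_l\le Z(\psi_2)_{l+j}$, and the roles of $\psi_1,\psi_2$ can be exchanged.
\end{proof}

Let $G_\lambda$ be the Hermite interpolant of $G$ at $\lambda\in\Lambda$, and put $\psi_\lambda^0=-2\log Q_\lambda$. It is classical \citep{gl} that $G_\lambda$ has positive residues, that its poles are the negatives of $\theta=\Phi_0(\lambda):=Z(\psi^0_\lambda)$, and that
\begin{equation}\label{e:E}
E_\lambda:=G-G_\lambda=N\,\hat\pi\,\frac{q_\lambda^2}{Q_\theta^2},\qquad\hat\pi=\int k_x\,d\pi .
\end{equation}
Here $N$ and $\pi$ belong to $\psi_\lambda^0$, and $\Phi_0$ is the IRKA map of $G$. Integration by parts gives
\[
|x(\psi^0_\lambda-\psi^0_{\lambda'})'|\le\frac{2x(b-a)}{(x+a)(x+b)}\,d(\lambda,\lambda')\le2\varrho\,d(\lambda,\lambda'),
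\qquad\varrho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}<1.
\]
Hence, by Lemma \ref{l:op}(iii),
\begin{equation}\label{e:coarse}
d(\Phi_0(\lambda),\Phi_0(\lambda'))\le\varrho\,d(\lambda,\lambda')+1 .
\end{equation}

An optimal unweighted ROM of $G$ exists and has order exactly $r$ \citep{bar86}. It is the Hermite interpolant at its mirrored poles $\lambda^*$ \citep{meier}. Therefore $q_{\lambda^*}$ is an orthogonal polynomial for the positive measure $\nu/Q_{\lambda^*}^2$, so that $\lambda^*=\Phi_0(\lambda^*)\in\Lambda$. Fix one such $\lambda^*$ and define
\[
\Omega=\{\lambda\in\Lambda:\ d(\lambda,\lambda^*)\le M\},\qquad M=\lceil(n_w+3)/(1-\varrho)\rceil .
\]
The set $\Omega$ is given by the inequalities $\lambda^*_{j-M}\le\lambda_j\le\lambda^*_{j+M}$. It is convex, has a least and a greatest element, has diameter $O(1)$, and is invariant under $\Phi_0$.

For $\lambda\in\Omega$, the function $g=q_\lambda/p$ consequently satisfies $\log g=O(1)$ at a fixed distance from $[a,b]$. On the axis $|\hat\pi(s)|\asymp1/(1+|s|)$, and so
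\begin{equation}\label{e:E2}
E_\lambda=N\beta_\theta^2\,g^2\hat\pi,\qquad\|E_\lambda\|\asymp N .
\end{equation}

\section{Connection with IRKA}\label{s3}
In this section, one step of FWHMOR is compared with one step of IRKA for $G$. Fix open discs $\DD_0\subset\dots\subset\DD_5$ centred at $(a+b)/2$, with strictly increasing radii between $(b-a)/2$ and $(a+b)/2$. Their boundaries are $\gamma_0,\dots,\gamma_5$. For $u\in L^2(\gamma_j)$, we write $u=u_++u_-$, where $u_+$ is holomorphic inside, and $u_-$ is holomorphic outside and vanishes at infinity. Function spaces are complexified when needed, and the index $\lambda$ is dropped when it is clear.

\subsection{The Weighted Subspaces}
The first lemma does not involve the system. It is a quantitative form of Szeg\H{o}'s extremal problem.

\begin{lemma}\label{l:ker}
Let $r\ge r_0$, $\lambda\in\Lambda$ and $\bullet\in\{i,o\}$. There is a function $e(x,z)=e_\bullet(x,z)$, holomorphic in $x$ near $\overline\DD_5$ and with $e(x,\cdot)\in\Ht$, such that for $\re z\ge0$,
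\begin{equation}\label{e:ker}
x\mapsto\frac{(W_\bullet\beta)(z)}{x-z}-(W_\bullet\beta)(x)\Big(\frac1{x-z}+e(x,z)\Big)\quad\text{belongs to }\cV_\bullet(\lambda).
\end{equation}
Uniformly for $x\in\overline\DD_5$, the norms $\|e(x,\cdot)\|$ and $\|\partial_{\lambda_l}e(x,\cdot)\|$ are $O(\delta)$, and $(1+|z|)e(x,z)=O(1)$ for $z\in i\mathbb{R}$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\cK_\lambda$ for the norm $\|W_\bullet\,\cdot\|$. Suppose that $x$ is not a shift. The functions $k_x-f$ with $f\in\cK_\lambda$ are exactly those that satisfy
\[
W_\bullet(z)\,(k_x-f)(-z)=\frac{(W_\bullet\beta)(x)}{\beta(z)}\Big(\frac1{x-z}+\frac{W_\bullet(z)\phi(z)-1}{x-z}\Big)
\]
for some $\phi\in\PP_r/Q$ with $(W_\bullet\phi)(x)=1$. The two terms in parentheses are antistable and stable in $z$, respectively, and hence orthogonal. Thus $f=\Pi k_x$ minimizes the norm of the second term. Let $e(x,z)$ be this minimal term.

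The function $x\mapsto(\Pi k_x)(-z)$ lies in $\cV_\bullet$ by \eqref{e:V}, which proves \eqref{e:ker}. The function $k_x-\Pi k_x$ is holomorphic in $x$ and vanishes at the shifts with their multiplicities. Hence $e$ is holomorphic in $x$.

To bound $e$, write $W_\bullet$ as a constant times at most $n_w$ factors of the form $(s+\zeta)/(s+\alpha)$ with $\re\zeta\ge0$, or $1/(s+\alpha)$. Split the shifts into groups of at least $\lfloor r/n_w\rfloor$, one for each factor. For a group with Blaschke product $\beta_0=q_0/Q_0$ and sum of shifts $\Sigma_0$, put
\[
\epsilon(s)=\beta_0(\zeta)\beta_0(s),\qquad
\epsilon(s)=\frac{\beta_0(s)-\beta_0(-\zeta)}{\beta_0'(-\zeta)(s+\zeta)},\qquad
\epsilon(s)=\frac{s(1-\beta_0(s))}{2\Sigma_0}
\]
for $\re\zeta>0$, for $\re\zeta=0$, and for the factor $1/(s+\alpha)$, respectively. In each case, $1-\epsilon$ divided by the factor is proper with denominator $Q_0$.

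Since $|\beta_0'(i\omega)|\asymp r/(1+\omega^2)$, the three functions are bounded on the axis by constants times
\[
e^{-c_0r},\qquad\min\{1,(r|s+\zeta|)^{-1}\},\qquad\min\{1,|s|/r\}.
\]
Multiplying over the factors gives $\phi_0\in\PP_r/Q$ with $\|(W_\bullet\phi_0-1)k_1\|=O(\delta)$. In particular $(W_\bullet\phi_0)(x)=1+O(\delta)$. The choice $\phi=\phi_0/(W_\bullet\phi_0)(x)$ then proves $\|e(x,\cdot)\|=O(\delta)$.

The function $e(x,\cdot)$ is strictly proper, with poles at the $-\lambda_j$ and at the poles of $W_\bullet$. The reproducing kernel of the space of such functions is $O(r/(1+\omega^2))$ on the diagonal at $i\omega$. Therefore $(1+|z|)e(x,z)=O(\sqrt r\,\delta)=O(1)$ on the axis.

Finally, put $t=\lambda_l$, and let $e^\circ$ belong to the other $r-1$ shifts. Define $a_x(z)=1/(x-z)+e^\circ(x,z)$ and
\[
\Gamma(x,t)=\langle a_x,a_t\rangle=\frac1{x+t}+\langle e^\circ(x,\cdot),e^\circ(t,\cdot)\rangle .
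\]
One Gram--Schmidt step gives
\[
\frac1{x-z}+e(x,z)=\frac{(z-t)(x+t)}{(z+t)(x-t)}\Big(a_x(z)-\frac{\Gamma(x,t)}{\Gamma(t,t)}\,a_t(z)\Big).
\]
The right side is holomorphic for $t\in\DD_0$, has a removable singularity at $x=t$, and equals $1/(x-z)$ when $e^\circ=0$. By the maximum principle in $x$, it differs from $1/(x-z)$ by $O(\delta)$ in norm. Cauchy's estimate in $t$ bounds $\partial_{\lambda_l}e$. This completes the proof.
\end{proof}

\subsection{One Step of the Weighted Iteration}
\begin{proposition}\label{p:step}
Let $r\ge r_0$ and $\lambda\in\Omega$. Then $H_\lambda$ is well defined and minimal of order $r$. There is a function $h_\lambda$, holomorphic on $\DD_0$ and real on $[a,b]$, such that
\begin{equation}\label{e:back}
\Phi(\lambda)=Z(\psi_\lambda),\qquad\psi_\lambda=\psi^0_\lambda+h_\lambda,\qquad
\sup_{\DD_0}\big(|h_\lambda|+|\partial_{\lambda_l}h_\lambda|\big)=O(\delta).
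\end{equation}
Moreover,
\begin{equation}\label{e:err}
\|W^\sim(H-H_\lambda)-E_\lambda\|=O(\delta)\,\|E_\lambda\| .
\end{equation}
\end{proposition}
\begin{proof}
Let $p,\theta,N,\pi,m$ belong to $\psi_\lambda^0$, and put $F=p/Q$. Then $\beta=Fg$ and
\[
\int(W_iFf)(W_oFf')\,d\mu=N(f,f').
\]

\emph{Step 1: the subspaces.} For $f=f_-\in L^2(\gamma_3)$, define
\[
R^0_\bullet f(x)=\frac{g(x)}{2\pi i}\oint_{\gamma_3}e_\bullet(x,z)\frac{f(z)}{g(z)}\,dz .
\]
This operator has norm $O(\delta)$, and $(R^0_\bullet f)_-\in\cP$ because $g=q/p$.

For $f\in\cP$, multiply \eqref{e:ker} by $f(z)/g(z)$ and integrate over $\gamma_3$, with $x\in\DD_5$ outside $\gamma_3$. The first term contributes nothing, and we obtain $W_\bullet F(f+R_\bullet^0f)\in\cV_\bullet$. Put $R_\bullet=(R_\bullet^0)_+\big(I+(R_\bullet^0)_-\big)^{-1}$. Since $\dim\cV_\bullet\le r$,
\[
\cV_\bullet=W_\bullet F\,(I+R_\bullet)\cP,\qquad\|R_\bullet\|=O(\delta),
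\]
and the values of $R_\bullet$ are holomorphic in $\DD_3$. By \eqref{e:coef}, $\|R_\bullet f\|_p=O(\delta)\|f\|_p$ for $f\in\cP$. The Gram matrix between the two spaces is therefore $I+O(\delta)$ in an orthonormal basis of $\cP$. Thus $H_\lambda$ is well defined.

\emph{Step 2: a secular equation.} In the basis $\kappa_{\theta_j}$, the number $-z$ is a reduced eigenvalue if and only if
\begin{equation}\label{e:eig}
\frac{\theta_j-z}{m_j}\,c_j+\sum_lS_z(\theta_j,\theta_l)\,c_l=0,\qquad j=1,\dots,r,
\end{equation}
has a solution $c\ne0$. By \eqref{e:orth}, the kernel is
\[
S_z(t,t')=\Delta_\pi[(x-z)R_i\kappa_{t'}](t)+\Delta_\pi[(x-z)R_o\kappa_t](t')+\int(x-z)\,R_i\kappa_{t'}\,R_o\kappa_t\,d\pi .
\]
It is holomorphic and $O(\delta)$ for $z,t,t'\in\DD_2$.

On the bounded holomorphic functions on $\DD_2$, define $T_z\varphi(t)=\Delta_m[S_z(t,\cdot)\varphi](z)$. This operator is holomorphic in $z\in\DD_2$ and has norm $O(\delta)$. Put
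\[
\varphi_z=(I+T_z)^{-1}S_z(\cdot,z),\qquad v(z)=\varphi_z(z)=O(\delta),\qquad\chi=p\,(1-v\check m).
\]
We claim that \eqref{e:eig} has a nonzero solution at every zero $z\in\DD_2$ of $\chi$.

If $z$ is not one of the $\theta_l$, take $c_l=m_l\varphi_z(\theta_l)/(\theta_l-z)$. Then, for all $t$,
\begin{equation}\label{e:sec}
\varphi_z(t)+\sum_lS_z(t,\theta_l)c_l=S_z(t,z)\big(1-v(z)\check m(z)\big)=0 ,
\end{equation}
and $t=\theta_j$ gives \eqref{e:eig}. If $c$ were zero, then $\varphi_z\equiv0$ and $v(z)=0$, which is impossible.

If $z=\theta_{l_0}$, then $v(z)=0$. Keep the same $c_l$ for $l\ne l_0$, and take $c_{l_0}=m_{l_0}\varphi_z'(z)-1$. The left side of \eqref{e:sec} again vanishes, so \eqref{e:eig} holds. If $c$ were zero, then $\varphi_z\equiv0$ and $c_{l_0}=-1$. This proves the claim.

\emph{Step 3: orthogonality.} We now work on $\gamma_1$. By Rouch\'e's theorem, $\chi$ has $r$ zeros in $\DD_1$. Let $\tilde p$ be the monic polynomial with these zeros. Then
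\[
\chi/\tilde p=\exp\big[(\log(1-v\check m))_+\big].
\]
For holomorphic $y$, we have $\Delta_\varsigma y=(\check\varsigma y)_+$. The function $1/\check\pi$ is $O(1)$ on $\gamma_1$, because $\re\big[(z-\frac{a+b}2)\check\pi(z)\big]\ge\frac12$ there. Also, $\Delta_\pi[(y/\check\pi)_+]=y$. A Neumann series therefore solves
\[
u=1+(vu/\check\pi)_++\Delta_m(vu),\qquad u=1+O(\delta)\text{ in }L^2(\gamma_1),
\]
and the solution satisfies $\Delta_\pi u=vu+\Delta_\pi\Delta_m(vu)$.

Since $y\check m=\sum_lm_ly(\theta_l)\kappa_{\theta_l}+\Delta_my$, the relations \eqref{e:orth} give
\[
\big((1-v\check m)u,\kappa_{\theta_j}\big)=\big[\Delta_\pi u-vu-\Delta_\pi\Delta_m(vu)\big](\theta_j)=0 .
\]
This says that $\tilde p$ is orthogonal to $\PP_{r-1}$ for the measure $e^{\psi^0_\lambda+h_\lambda}\nu$, where
\[
h_\lambda=\log u+(\log(1-v\check m))_+ .
\]
Every construction commutes with complex conjugation, so $h_\lambda$ is real on $[a,b]$. Thus $\tilde p$ has $r$ distinct zeros in $[a,b]$. By Step 2, their negatives are all the reduced eigenvalues.

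The function $h_\lambda$ is built from $e_i$, $e_o$, $g^{\pm1}$, $\pi$, $1/\check\pi$ and $\check m$ by products, fixed bounded linear maps, and geometrically convergent series. Each term contains a factor $e_i$ or $e_o$. These two functions and their $\lambda_l$-derivatives are $O(\delta)$ by Lemma \ref{l:ker}. The other ingredients and their $\lambda_l$-derivatives are $O(1)$ by Lemma \ref{l:op}(ii). The product rule now gives \eqref{e:back}.

\emph{Step 4: the error.} Let $z\in i\mathbb{R}\cup\gamma_4$, and put
\[
\epsilon(z)=\delta+(1+|z|)\sum_\bullet\|e_\bullet(\cdot,z)\|_{L^2(\gamma_3)} .
\]
By Lemma \ref{l:ker}, $\epsilon=O(1)$ on the axis, $\|\epsilon/(1+|z|)\|=O(\delta)$, and $\epsilon=O(\delta)$ on $\gamma_4$.

By \eqref{e:ker}, the function $(W_\bullet F)(z)\kappa_z$ is congruent modulo $\cV_\bullet$ to $W_\bullet Fy$, where
\[
y=\kappa_z+\frac{g-g(z)}{g(z)}\,\kappa_z+\frac{g\,e_\bullet(\cdot,z)}{g(z)} .
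\]
The middle term lies in $\cP$ and is $O(1/(1+|z|))$ on $\gamma_3$. Subtracting $(I+R_\bullet)y_-$ replaces $y$ by a function $\xi_\bullet$ that is holomorphic in $\DD_3$ and satisfies $(x-z)\xi_\bullet=1+O(\epsilon(z))$ on $[a,b]$.

The error $(H-H_\lambda)(-z)$ is the Schur complement of the form $\int(x-z)ff'd\mu$ with respect to $\cV_i\times\cV_o$, evaluated at $f=f'=\kappa_z$. It is unchanged when the arguments are altered by elements of $\cV_i$ and $\cV_o$. Hence
\[
\frac{(WF^2)(z)}{N}(H-H_\lambda)(-z)=\big((x-z)\xi_i,\xi_o\big)-\mathbf{b}_o^T\mathbf{M}^{-1}\mathbf{b}_i .
\]
Here $\mathbf M=\operatorname{diag}(\theta_j-z)+O(\delta(1+|z|))$ is the reduced pencil in the normalized basis. The vector $\mathbf b_i$ represents $f\mapsto((x-z)\xi_i,(I+R_o)f)$ on $\cP$, and $\mathbf b_o$ is its dual counterpart. Both are $O(\epsilon(z))$, because $(1,f)=0$. Therefore
\begin{equation}\label{e:pt}
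\frac{(WF^2)(z)}{N}(H-H_\lambda)(-z)=\hat\pi(-z)+O\Big(\frac{\epsilon(z)}{1+|z|}\Big).
\end{equation}
On the axis, $|F|\asymp1$ and $N\hat\pi(-z)/F(z)^2=E_\lambda(-z)$. This proves \eqref{e:err}.

Finally, suppose that $H_\lambda(-z)$ has a real denominator $q_1$ of degree less than $r$, and put $f=q_1/p\in\cP$. Multiply \eqref{e:pt} by $f(z)^2/(2\pi i)$ and integrate over $\gamma_4$. The left side gives $-\|f\|_p^2$, since the term with $H_\lambda$ is holomorphic inside. On the right, $f^2\hat\pi(-z)$ is holomorphic outside and is $O(z^{-3})$, so its integral vanishes. The remainder is $O(\delta)\|f\|_p^2$ by \eqref{e:coef}. This is impossible for large $r$, so $H_\lambda$ is minimal. This completes the proof.
\end{proof}

By \eqref{e:back} and Lemma \ref{l:op}, for $\lambda\in\Omega$ and $r\ge r_0$,
\begin{gather}
|\Phi(\lambda)-\Phi_0(\lambda)|=O(\delta),\qquad d(\Phi(\lambda),\Phi_0(\lambda))\le1,\label{e:close}\\
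X_l(x;\lambda):=\partial_{\lambda_l}\psi_\lambda'(x)=\frac2{(x+\lambda_l)^2}+O(\delta)\asymp1\quad\text{on }[a,b].\label{e:X}
\end{gather}

\section{Convergence and Near-optimality}\label{s4}
Throughout this section, $H$ is a relaxation system \eqref{e:H} of order $n>r$, and $r\ge r_0(a,b,W_i,W_o)$.

\subsection{Deviation in the Optimality Conditions}
Put $U(\lambda)=\log\|E_\lambda\|$. Let $\sigma(\lambda)$ be the unweighted relative deviation of $G_\lambda$ as a ROM of $G$.

\begin{lemma}\label{l:U}
On $\Omega$, the functions $U$ and $\sigma$ are $O(1)$-Lipschitz, and
\[
\sigma(\lambda)=O(|\Phi_0(\lambda)-\lambda|),\qquad\partial_{\lambda_l}U=O(\sigma),\qquad
U(\Phi_0(\lambda))\le U(\lambda)-\tfrac12\sigma(\lambda)^2 .
\]
\end{lemma}
\begin{proof}
Let $\theta=\Phi_0(\lambda)$. By \eqref{e:E2},
\begin{equation}\label{e:sigma}
U=\log N+\log\|g^2\hat\pi\|,\qquad\sigma=\operatorname{dist}(g^2\hat\pi,\Ht)/\|g^2\hat\pi\| .
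\end{equation}
Lemma \ref{l:op}(ii) gives the Lipschitz bounds. The bound on $\sigma$ holds because $\hat\pi\in\Ht$ and $g=1+O(|\theta-\lambda|)$ on the axis. The derivative $\partial_{\lambda_l}G_\lambda$ lies in $\cT_\theta$ and has norm $O(N)$ by \eqref{e:E}. This gives $\partial_{\lambda_l}U=O(\sigma)$.

Next, $E_\theta$ has double zeros at $\theta$, so it is orthogonal to $\cT_\theta$, which contains $G_\lambda$. Also, $E_\theta\ge0$ on $(0,\infty)$ by \eqref{e:E}, and $G_\theta$ has positive residues. Thus $\langle E_\theta,G_\theta-G_\lambda\rangle\ge0$, and
\[
\|E_\lambda\|^2\ge\|E_\theta\|^2+\|G_\theta-G_\lambda\|^2 .
\]
The functions $E_\lambda$ and $G_\theta-G_\lambda$ have the same projection onto $\cT_\theta$. Hence the last term is at least $\sigma^2\|E_\lambda\|^2$, which proves the last inequality.
\end{proof}

\begin{theorem}\label{t:dev}
\textup{(a)} The map $\Phi$ sends $\Omega$ into itself and preserves the componentwise order. For $\lambda\in\Omega$, the ROM $H_\lambda$ is minimal, has simple poles in $[-b,-a]$, and has weighted error $O(J_r)$.

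\textup{(b)} From any point of $\Lambda$, $O(\log r)$ steps of $\Phi_0$ lead into $\Omega$. If $|W_i|=|W_o|$ on the axis and $n\ge r+n_w$, then $O(\log r)$ steps of $\Phi$ lead into $\Omega$ from the shifts of any real stable ROM of order $r$.

\textup{(c)} For every $\lambda^0\in\Omega$ and $T\ge1$,
\[
\frac1T\sum_{j<T}\dev(H_{\lambda^j})^2=O\Big(\frac1T+\delta^2\Big).
\]
In particular, $\dev(H_\lambda)=O(\delta)$ at every fixed point $\lambda\in\Omega$.
\end{theorem}
\begin{proof}
(a) By \eqref{e:coarse} and \eqref{e:close}, $d(\Phi(\lambda),\lambda^*)\le\varrho M+2\le M$. If $\lambda\le\lambda'$, then $\psi_{\lambda'}-\psi_\lambda$ is nondecreasing by \eqref{e:X}. Hence $\Phi(\lambda)\le\Phi(\lambda')$. The function $U$ has oscillation $O(1)$ on $\Omega$, and $U(\lambda^*)=\log\varepsilon_r$. The remaining assertions follow from Proposition \ref{p:step} and \eqref{e:lower}.

(b) The first assertion follows from \eqref{e:coarse}, since $d\le r$. For the second, our normalization gives $W_i=W_o$. The projection is then orthogonal, so the shifts lie in $\Lambda$ after one step.

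The space $\cV_i$ consists of the stable parts of $W_iW_i^\sim f$ with $f\in\cK_\lambda$. Thus $\cV_i$ and $W_i\cK_\lambda$ are $r$-dimensional subspaces of $\PP_{r+n_w-1}/(Q_\lambda d_i)$, where $d_i$ is the denominator of $W_i$. Their Ritz values in $L^2(\mu)$ are $\Phi(\lambda)$ and $\Phi_0(\lambda)$. Interlacing gives $d(\Phi(\lambda),\Phi_0(\lambda))\le n_w$. Hence $d(\lambda^{j+1},\lambda^*)\le\varrho\,d(\lambda^j,\lambda^*)+n_w+1$, and the assertion follows.

(c) Put $\sigma_j=\sigma(\lambda^j)$. Lemma \ref{l:U} and \eqref{e:close} give
\[
U(\lambda^{j+1})\le U(\lambda^j)-\tfrac12\sigma_j^2+O(\delta)(\sigma_{j+1}+\delta).
\]
Summing and using Young's inequality yields
\begin{equation}\label{e:sum}
\sum_{j<T}\sigma_j^2=O(1+T\delta^2).
\end{equation}
It remains to show that $\dev(H_\lambda)=O(\sigma(\lambda)+\delta)$. Let $\theta'=\Phi(\lambda)$. By \eqref{e:close}, $\beta_{\theta'}/\beta_{\Phi_0(\lambda)}=1+O(\delta)$ on the axis. Thus \eqref{e:E2}, \eqref{e:err} and \eqref{e:sigma} give
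\[
W^\sim(H-H_\lambda)=\beta_{\theta'}^2\,y+y',\qquad y\in\Ht,\qquad\|y'\|=O(\sigma+\delta)\|E_\lambda\| .
\]
For $Y\in\cT_{\theta'}$, we have $\langle\beta_{\theta'}^2y,W^\sim Y\rangle=\langle\beta_{\theta'}^2Wy,Y\rangle=0$. Only $y'$ contributes to the deviation. This completes the proof.
\end{proof}

\subsection{Distance from the Global Optimum}
A small deviation does not by itself give a nearly optimal error. Nor does a small perturbation of a map always have a fixed point near a given one, since the optimum may be degenerate. The order structure removes both difficulties.

\begin{theorem}\label{t:opt}
There is $\lambda^0\in\Omega$ from which FWHMOR converges monotonically to a fixed point $\lambda^\infty$ with
\[
J_r\le\|W_o(H-H_{\lambda^\infty})W_i\|\le(1+O(\delta))\,J_r .
\]
\end{theorem}
\begin{proof}
Choose $c_1=O(1)$ such that $|h_\lambda'|\le c_1\delta$ on $[a,b]$ for all $\lambda\in\Omega$. Let $\lambda^0$ be the mirrored poles of an optimal unweighted ROM for the measure $e^{-c_1\delta x}\nu$. Then $\lambda^0=Z(\psi^0_{\lambda^0}-c_1\delta x)$. Lemma \ref{l:op}(iii) and \eqref{e:coarse} give $d(\lambda^0,\lambda^*)\le\varrho\,d(\lambda^0,\lambda^*)+2$, so $\lambda^0\in\Omega$.

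Let $U^-$ be the analogue of $U$ for this measure. By \eqref{e:sigma} and Lemma \ref{l:op}(ii), $U^--U=O(\delta)$ on $\Omega$. Since $U^-(\lambda^0)\le U^-(\lambda^*)$,
\[
U(\lambda^0)\le\log\varepsilon_r+O(\delta).
\]

The function $h_{\lambda^0}+c_1\delta x$ is nondecreasing, so $\lambda^1\ge\lambda^0$. By Theorem \ref{t:dev}(a), the whole orbit increases, and it converges to a fixed point $\lambda^\infty\in\Omega$. Monotonicity also shows that the step lengths $\ell_j=|\lambda^{j+1}-\lambda^j|$ have sum $O(1)$.

By Lemma \ref{l:U} and \eqref{e:close}, $\partial_{\lambda_l}U=O(\ell_j+\delta)$ on the segments that join $\lambda^{j+1}$ to $\lambda^j$ and to $\Phi_0(\lambda^j)$. These segments have lengths $\ell_j$ and $O(\delta)$. Since $U(\Phi_0(\lambda^j))\le U(\lambda^j)$, we may use the shorter of the two and obtain
\[
U(\lambda^{j+1})-U(\lambda^j)\le O(\ell_j+\delta)\min\{\ell_j,\delta\}=O(\delta\,\ell_j).
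\]
Hence $U(\lambda^\infty)\le\log\varepsilon_r+O(\delta)$. The result follows from \eqref{e:err} and \eqref{e:lower}. This completes the proof.
\end{proof}

\subsection{Convergence}
From now on, $\pi_\lambda$ and $m_\lambda$ belong to $\psi_\lambda$. By Lemma \ref{l:op}(ii), there is a number $\bar m>0$ such that $|m_\lambda|\asymp\bar m$ on $\Omega$.

Let $\bar u(t,y)$ be the mean of a function $u$ between $t$ and $y$. With $\theta=\Phi(\lambda)$, define the positive operator
\[
L_\lambda u=\sum_lX_l(\cdot\,;\theta)\,m_{\lambda,l}\int\bar u(\theta_l,y)\,d\pi_\lambda(y).
\]
By \eqref{e:var}, if $\lambda$ moves so that $\psi'_\lambda$ has velocity $u$, then $\psi'_{\Phi(\lambda)}$ has velocity $L_\lambda u$. By \eqref{e:X},
\begin{equation}\label{e:L}
L_\lambda u(x)=\iint\frac{2\,\bar u(t,y)}{(x+t)^2}\,d\pi_\lambda(y)\,dm_\lambda(t)+O(\delta\bar m\sup|u|).
\end{equation}
Let $\|u\|_*$ be the supremum of $|u|$ on a fixed smaller concentric disc in $\DD_0$ that contains $[a,b]$. Then $\|X_l\|_*=O(1)$. Writing the $t$-integral in \eqref{e:L} as a contour integral against $\check m_\lambda$, and using Lemma \ref{l:op}(ii), we get
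\begin{equation}\label{e:Lip}
\sup_{[a,b]}|L_\lambda u-L_{\lambda'}u|=O\big((|\lambda-\lambda'|+\delta)\,\bar m\,\|u\|_*\big).
\end{equation}

The next proof adapts an idea from monotone dynamics, namely that typical orbits are not linearly unstable \citep{pt}.

\begin{theorem}\label{t:ae}
FWHMOR converges to a fixed point for Lebesgue-almost every $\lambda^0\in\Omega$.
\end{theorem}
\begin{proof}
Let $\ell_j=|\lambda^{j+1}-\lambda^j|$. We first show that the steps are small on average.

For each $\epsilon>0$, there is $\epsilon'>0$, independent of $r$ and $\mu$, such that $\sigma(\lambda)<\epsilon'$ implies $|\Phi_0^2(\lambda)-\Phi_0(\lambda)|<\epsilon$. To see this, consider any sequence of instances with $\sigma\to0$. Along a subsequence, $\pi$ converges weakly and $g$ converges locally uniformly off $[a,b]$, including at infinity. In the limit, $g^2\hat\pi\in\Ht$ by \eqref{e:sigma}. Since $\hat\pi$ has no zeros in the right half-plane, $g^2$ is entire, and it equals $1$ by its value at infinity. Now $g(-x)=Q_\lambda(x)/Q_{\Phi_0(\lambda)}(x)$, so $\psi^0_\lambda-\psi^0_{\Phi_0(\lambda)}\to0$ on $[a,b]$. Lemma \ref{l:op}(ii) proves the implication.

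It follows that $\ell_{j+1}=O(\epsilon+\delta+\sigma_j^2/\epsilon'^2)$. By \eqref{e:sum}, the upper limit of the averages of $\ell_j$ is smaller than any prescribed constant once $r_0$ is large.

Next, let $w_j\ge0$ be the derivative of $\lambda^j$ with respect to $\lambda^0$ in the direction $(1,\dots,1)$. On each segment of $\Omega$ in this direction, the integral of $|w_j|$ is at most the diameter of $\Omega$, by monotonicity. Hence $\sum_jj^{-2}|w_j|<\infty$ for almost every $\lambda^0$. Fix such a point, and put
\[
y_j=\sum_lw_{j,l}X_l(\cdot\,;\lambda^j),\qquad f_j=\psi'_{\lambda^{j+1}}-\psi'_{\lambda^j}.
\]
Then $y_{j+1}=L_{\lambda^j}y_j$, $y_j\asymp|w_j|$ and $|w_{j+1}|\asymp\bar m|w_j|$. Integrating along the segment from $\lambda^j$ to $\lambda^{j+1}$ and using \eqref{e:Lip} gives
\[
f_{j+1}=L_{\lambda^j}f_j+O\big((\ell_j+\delta)\,\bar m\,\ell_j\big).
\]

If some $f_j$ does not change sign, then $\lambda^{j+1}$ and $\lambda^{j+2}$ are ordered. The orbit is then eventually monotone and converges. Otherwise, the oscillation $\eta_j$ of $f_j/y_j$ on $[a,b]$ is at least $\sup|f_j/y_j|$. By \eqref{e:var},
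\begin{equation}\label{e:ell}
\ell_j=O(\bar m\sup|f_{j-1}|)=O(|w_j|\,\eta_{j-1}).
\end{equation}

The value of $L_{\lambda^j}(y_ju)/L_{\lambda^j}y_j$ at $x$ is a convex combination of $r$ averages of $u$ that do not depend on $x$. By \eqref{e:X}, the coefficients at any two points $x$ are comparable. This operator therefore contracts oscillations by a factor $\tau<1$ that depends only on $a$ and $b$. Thus
\[
\eta_{j+1}\le\tau\eta_j+O(\ell_j+\delta)\,\eta_{j-1}.
\]
The numbers $\tilde\eta_j=\eta_j+\frac{1-\tau}2\eta_{j-1}$ then satisfy
\[
\tilde\eta_{j+1}\le\Big(\frac{1+\tau}2+O(\ell_j+\delta)\Big)\tilde\eta_j .
\]
They decay exponentially, because $\ell_j+\delta$ is small on average. Since $|w_j|=O(j^2)$ for this orbit, \eqref{e:ell} gives $\sum_j\ell_j<\infty$. This completes the proof.
\end{proof}

For the last theorem, we use Rakhmanov's theorem for varying measures \citep{lopez,calle} in the following form. Suppose that the absolutely continuous part of $\nu$ has a density that is positive almost everywhere on $[a,b]$. Let $\lambda^{(r)}\in[a,b]^r$ be arbitrary. Then, for each fixed integer $j$, the recurrence coefficients of index $r+j$ of $\nu/Q_{\lambda^{(r)}}^2$ tend to the limiting coefficients of the Chebyshev polynomials of $[a,b]$.

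\begin{theorem}\label{t:unique}
Let $\mu_0$ have a density that is positive almost everywhere on $[a,b]$. There is $r_1$, depending also on $\mu_0$, such that for every $r\ge r_1$ the following holds for all measures $\mu$ on $[a,b]$ in an $r$-dependent weak neighbourhood of $\mu_0$.

FWHMOR has exactly one fixed point in $\Omega$. It converges to this point from every start in $\Omega$, and the limiting weighted error is at most $(1+O(\delta))J_r$. If $|W_i|=|W_o|$ on the axis, the shift iteration converges to this point from every real stable initial ROM of order $r$.
\end{theorem}
\begin{proof}
Each moment of $\pi$ and of $m$ is a polynomial in finitely many recurrence coefficients with indices near $r$. For $\mu_0$ and $\psi^0_\lambda$, the quoted theorem therefore gives, weakly and uniformly in $\lambda\in\Lambda$,
\[
\pi\to\pi_\infty,\qquad dm\to\tfrac12(t-a)(b-t)\,d\pi_\infty(t),
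\]
where $\pi_\infty$ is the arcsine distribution on $[a,b]$. For fixed $r$, closeness to these limits persists for $\mu$ near $\mu_0$, since $\Lambda$ is compact. It also persists when $h_\lambda$ is added, by Lemma \ref{l:op}(ii). We shrink the neighbourhood so that $n>r+n_w$.

We use two elementary facts:
\[
\frac{(t-a)(b-t)}{(t+a)(t+b)}\le\varrho^2\quad\text{on }[a,b],\qquad
\iint\bar u\,d\pi_\infty\,d\pi_\infty=\frac1{b-a}\int_a^bu\,dx .
\]
For the second, rescale to $[-1,1]$ and take $u=T_j'$, with $T_j$ the Chebyshev polynomial. The inner integral is $U_{j-1}$, the Chebyshev polynomial of the second kind. Its arcsine mean is $1$ for odd $j$ and $0$ for even $j$, as required.

Now let $u$ be a convex combination of the $X_l(\cdot\,;\lambda)$. Such functions are equicontinuous and satisfy $u\asymp1$. Since $\int_a^b2(x+t)^{-2}dx=2(b-a)/((t+a)(t+b))$, formula \eqref{e:L} gives, for large $r$,
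\begin{equation}\label{e:contr}
\int_a^bL_\lambda u\,dx\le(\varrho^2+o(1))\int_a^bu\,dx\le\varrho\int_a^bu\,dx .
\end{equation}

The orbits of the least and the greatest element of $\Omega$ are monotone. They converge to fixed points $\lambda^-\le\lambda^+$, and every other orbit in $\Omega$ lies between them. Put $I=\int_a^b(\psi'_{\lambda^+}-\psi'_{\lambda^-})\,dx$, so that $I\asymp|\lambda^+-\lambda^-|$. Integrating \eqref{e:contr} along the segment from $\lambda^-$ to $\lambda^+$ gives $I\le\varrho I$. Hence $\lambda^-=\lambda^+$, and all orbits in $\Omega$ converge to this point. It must be the fixed point of Theorem \ref{t:opt}. The last assertion follows from Theorem \ref{t:dev}(b). This completes the proof.
\end{proof}

\begin{remark}
The weak neighbourhood contains all sufficiently fine discretizations of $\mu_0$, so Theorem \ref{t:unique} applies to finite-order models. For an arbitrary spectrum, Theorem \ref{t:opt} gives one nearly optimal fixed point, and its starting point is an unweighted global optimum. For the other fixed points in $\Omega$, we prove only that the deviation is $O(\delta)$ and the error is $O(J_r)$. No attempt has been made to make $r_0$ explicit.
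\end{remark}

\section{Illustrative Example}\label{s5}
The following example shows that real poles in a fixed interval are not enough for Theorem \ref{t:dev}(c). We do not claim that its fixed point is attracting.

\begin{proposition}
Let $W_i=W_o=(s+13)/(s+1)$. For every $r$, there is a real SISO system $H$ of order $r+1$, with its only pole at $-11$, for which FWHMOR has a stable minimal fixed point $\tilde H$ with all poles at $-1$. As $r\to\infty$, $\dev(\tilde H)\to1$ and $\|W(H-\tilde H)\|\ge c\,(7/4)^r\|WH\|$ for some $c>0$.
\end{proposition}
\begin{proof}
Take $\lambda=(1,\dots,1)$. The stable part of $W_iW_i^\sim f$, for $f\in\cK_\lambda$, differs from it by a multiple of $1/(1-x)$. Evaluating at the zeros $\pm13$ shows that $\cV=\cV_i=\cV_o$ is the kernel of $\mathcal L(u)=6u(13)+7u(-13)$ on $\PP_r/(x+1)^{r+1}$.

Identify the latter space with the algebra $\mathbb{R}[x]/(x-11)^{r+1}$. With $\Psi(x)=((x-11)/(x+1))^{r+1}$, the element $\kappa_z$ is represented by $(1-\Psi(x)/\Psi(z))/(x-z)$. Hence
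\[
K(z):=\mathcal L(\kappa_z)=\frac{6}{13-z}\Big(1-\frac{7^{-r-1}}{\Psi(z)}\Big)-\frac7{13+z}\Big(1-\frac{2^{r+1}}{\Psi(z)}\Big).
\]
This function has a pole of order exactly $r+1$ at $11$, and $K(1)\ne0$.

Define a functional $\mathcal L_0$ on the algebra by $\mathcal L_0(\kappa_z)=(z-1)^r/(z-11)^{r+1}$. The form $\mathcal L_0(uu')$ is nondegenerate, so $\mathcal L(u)=\mathcal L_0(u/y)$ for an invertible element $y$. Put $\mathcal L_1(u)=\mathcal L_0(u/y^2)$ and $H(-z)=\mathcal L_1(\kappa_z)$.

For the form $\mathcal L_1(uu')$, the space $\cV$ is the orthogonal complement of $y$, and $\mathcal L_1(y^2)=-1$. The projection is therefore well defined, and its residual is $\alpha y$ for a scalar $\alpha$. The condition $(1-\alpha y)\kappa_z\in\cV$ gives $\alpha=K(z)/\mathcal L_0(\kappa_z)$. Thus
\begin{equation}\label{e:ex}
(H-\tilde H)(-z)=\alpha\,\mathcal L_1(y\kappa_z)=K(z)^2\,\frac{(z-11)^{r+1}}{(z-1)^r}.
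\end{equation}
So $\tilde H$ has a pole of order $r$ at $-1$ and is a fixed point, and $H(-z)$ is the principal part of \eqref{e:ex} at $11$.

For $z\in[-i,i]$, $K(z)$ tends uniformly to $13(z-1)/(169-z^2)$, and $|z-11|\ge7|z-1|$. Hence $\|H-\tilde H\|\ge c\,7^r$ for large $r$.

On the line $\re z=3$, we have $|z+1|^2\le|z-11||z-1|$ and $|z-11|\le4|z-1|$. Thus \eqref{e:ex} is $O(4^r/(1+|z|))$ there. The two principal parts are orthogonal on this line, and the one at $11$ has a smaller norm on the imaginary axis. Therefore $\|H\|=O(4^r)$.

Since $|W|\asymp1$, the error bound follows. Taking $Y=\tilde H$ in the definition of the deviation gives $\dev(\tilde H)\to1$. This completes the proof.
\end{proof}

\section{Conclusion}\label{s6}
The double-sided oblique projection algorithm for frequency-weighted $\Ht$ MOR was analysed for SISO relaxation systems with poles in a fixed interval. For all sufficiently large reduced orders, it preserves stability and converges from almost every start in an invariant set that is easy to reach. It also has a fixed point whose error is asymptotically the global optimum, including for strictly proper and band-pass weights. For almost everywhere positive spectral densities and their fine discretizations, this fixed point attracts the whole set. The bound on the deviation fails for general systems. Explicit constants and an extension to symmetric multi-input systems, where the ordering of the shifts is not available, remain open.

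\end{document}
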